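# Adaptive Synchronization without Passivity: An Exact Criterion for Coupling Laws on Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which adaptive coupling laws synchronize every directed network. In the laws considered, each link sets its weight to $\varphi(s)$, where $s$ is the squared error accumulated on that link and $\varphi$ is nondecreasing and unbounded. On undirected networks all such laws succeed, by passivity. Here links may be one-way and may switch arbitrarily, provided that a directed spanning tree is present at each instant. Put $G_0(S)=S$ and $G_{k+1}(S)=G_k(S)\varphi(G_k(S))/(2\varphi(S))$. It is proved that a law synchronizes all such networks of Lipschitz agents, with bounded weights, if and only if every $G_k$ is unbounded.

The classical quadratic law therefore needs no modification on directed graphs. The multiplicative law fails, and a separate example shows that the law driven by the error and its derivative also fails. Suitable laws with long plateaus grow arbitrarily fast and still succeed. The analysis gives a sharp cube-root $L_2$-gain bound for the classical law and shows that its worst-case consensus time is doubly exponential in the number of agents. The results are applied to distributed primal-dual dynamics and to general linear agents.

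## 1 Introduction

Agreement between coupled agents underlies distributed optimization, sensor fusion and the control of power networks. How quickly it is reached depends on the coupling weights. Good constant weights require knowledge of the whole network, which a single agent seldom has.

Adaptive synchronization removes this requirement. Each link raises its own weight while it observes an error, usually by the classical law $\dot a_{iq}=d_{iq}|x_i-x_q|^2$ [2–6]. Bansode et al. [1] brought this mechanism into distributed primal-dual dynamics as a means of acceleration, and strengthened it with the squared derivative of the error. From a passivity and $L_2$-gain analysis they concluded that speed is paid for in robustness. They left open how to obtain the first without losing the second.

These analyses require both ends of every link to use the same weight. A single one-way outage breaks this symmetry, and the passivity argument no longer applies. A large weight can then be harmful, since it may tie an agent to a poorly informed neighbor and screen it from the rest of the network. It is thus necessary to know which ways of raising the weights remain safe when symmetry is lost. The present work answers this question for all laws that are monotone functions of the accumulated squared error.

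### 1.1 Relevant literature and contributions

Link-wise adaptation on undirected graphs is studied in [2–5], and under switching among connected undirected graphs in [6]. The results for directed graphs change the law or use global information. One gain per agent is adapted in [7–9] and, for optimization, in [10]. The scheme of [11] adapts along a known directed spanning tree. The closest law is that of [12]. It scales the link updates by the left null vector of a fixed Laplacian, and its proof needs this vector to remain invariant. Convergence of the unmodified classical law on every graph with a directed spanning tree appears to be new even without switching, as does a necessary and sufficient condition on the law.

Several tools are borrowed. Sums of ordered states were used in [13] for cut-balanced networks. Moreau [14] showed that additional one-way communication can destroy consensus, and examples with singly exponential consensus time are given in [15, 16]. Exponentially weighted and piecewise constant gain adaptation are familiar from high-gain control [17]. The estimation scheme of Section 3.1 follows the one used for games in [18]. No result of [1] is used in the proofs.

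The contributions are as follows.

1. A necessary and sufficient condition is given for a law to synchronize all rooted switching networks (Theorem 2.1).
2. A dissipation inequality that needs no symmetry or balance is proved in place of passivity.
3. Laws satisfying the condition are shown to deliver any prescribed exponential rate with bounded weights, once the accumulated error is exponentially weighted.
4. For laws of regular growth, the threshold is located at $\varphi(s)=\exp((\log s)^{1+o(1)})$. Laws with plateaus escape this limit and attenuate disturbances arbitrarily strongly.
5. The law of [1] is shown to fail on a periodically switching directed network of five agents.

### 1.2 Notations and Preliminaries

There are $n\ge2$ agents with states $x_i\in\mathbb R^l$, and $e_{iq}=x_i-x_q$. The Euclidean norm is $|\cdot|$, the norm of $L_2(0,T)$ is $\|\cdot\|_T$, and $D(x)=\max_{i,q}|x_i-x_q|$. The letter $c$ denotes constants independent of $T$.

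The topology is given by measurable functions $\sigma_{iq}(t)\in\{0,1\}$. Agent $i$ *listens to* $q$ when $\sigma_{iq}=1$. The signal $\sigma$ is *rooted* if at each time there is an agent, called a root, that every agent can reach by following listening links. The root may change, and no dwell time is assumed.

Solutions are absolutely continuous. A function that belongs to $L_2(0,\infty)$ together with its derivative tends to zero.

Section 2.1 states the criterion. Sections 2.2 and 2.3 prove its sufficiency, Section 2.4 proves its necessity, and Section 2.5 treats exogenous inputs. Section 3 contains applications and examples, and Section 4 concludes.

## 2 Problem Formulation and main results

### 2.1 Adaptive synchronization on directed networks

A *law* is a locally Lipschitz, nondecreasing, unbounded function $\varphi:[0,\infty)\to(0,\infty)$. The network is

$$\dot x_i=w_i-\Gamma\sum_q\sigma_{iq}a_{iq}e_{iq},\tag{1}$$

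$$a_{iq}=\varphi(s_{iq}),\qquad \dot s_{iq}=d_{iq}\sigma_{iq}|e_{iq}|^2,\qquad s_{iq}(0)\ge0.\tag{2}$$

The input $w$ is locally square integrable, and the gains satisfy $0<\underline d\le d_{iq}\le\bar d$. The matrix $\Gamma$ is symmetric positive definite, and equals $I$ except in Section 3.2. The variables $s_{iq}$ are called *accumulators*. The classical law is $\varphi(s)=a_0+s$ with $a_0>0$. The multiplicative law $\dot a=d\,a|e|^2$ is $\varphi(s)=\exp s$.

**Definition 2.1.** A law is *universal* if, for all $n$, $l$, gains, rooted signals, initial data and globally Lipschitz $F$, the solution of (1)–(2) with $w_i=F(x_i)$ exists for all time, has bounded weights, and satisfies $D(x(t))\to0$.

Define

$$G_0(S)=S,\qquad G_{k+1}(S)=\frac{G_k(S)\,\varphi(G_k(S))}{2\,\varphi(S)}.\tag{3}$$

These functions are continuous, and $0\le G_{k+1}\le G_k/2$.

**Theorem 2.1.** *For every law $\varphi$ the following are equivalent.*

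*(i) The law is universal.*

*(ii) Scalar integrators ($l=1$, $w=0$) with unit gains and $s(0)=0$ satisfy $D(x(t))\to0$ for every $n$, every initial state, and every eventually periodic rooted signal that switches only at integer times.*

*(iii) For every $k$, the function $G_k$ is unbounded.*

**Remark 1.** The recursion has an informal meaning. An agent held by a link of weight $\varphi(S)$ passes on roughly the fraction $\varphi(s)/\varphi(S)$ of the error on a weaker link. Thus $G_k$ indicates how much error a link can accumulate behind $k$ such agents. Condition (iii) says that no finite chain can screen a link forever.

Write $S(t)=\max_{i,q}s_{iq}(t)$. A rooted graph is connected when directions are ignored, so $D(x)^2\le n\sum\sigma_{iq}|e_{iq}|^2$. Hence

$$\frac{S(T)-S(0)}{\bar d}\le\|D(x)\|_T^2\le\frac{n^3}{\underline d}\,S(T).\tag{4}$$

### 2.2 A dissipation inequality in place of passivity

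If $\sigma$, $d$ and $s(0)$ are symmetric, $\Gamma=I$, and $\bar x$ is the mean state, then

$$\frac{d}{dt}\Big(\frac12\sum_i|x_i-\bar x|^2+\sum_{i<q}\frac1{d_{iq}}\int_0^{s_{iq}}\varphi\Big)=\sum_i(x_i-\bar x)^Tw_i .$$

This passivity identity gives $S\varphi(S/2)\le c(1+E(T))$ at $S=S(T)$, where

$$E(T)=D(x(0))^2+\int_0^TD(x)D(w)\,dt .$$

With this bound, the argument of Section 2.3 works for every law. The next proposition gives the bound that remains without symmetry.

**Proposition 2.2.** *There is $\Lambda\ge4$, depending only on $n,l,\Gamma,\underline d,\bar d$, with the following property. Let $\sigma$ be rooted, let $S=S(T)>0$ satisfy $S\ge2S(0)$, and put*

$$\delta_1=\frac1\Lambda,\qquad\delta_{j+1}=\frac{\delta_j}{\Lambda}\Big(\frac{\varphi(\delta_jS)}{\varphi(S)}\Big)^2.\tag{5}$$

*Then, with $k=n\lceil\log_2\Lambda\rceil$,*

$$\varphi(S)\,G_k(S)\le S\varphi(S)\sqrt{\delta_n}\le E(T).\tag{6}$$

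*For $l=1$, $\Gamma=1$ and unit gains, one can take $\Lambda=64n^6$.*

*Proof.* Put $A=\varphi(S)$ and $E=E(T)$. All weights are at most $A$ on $[0,T]$. Use an orthonormal eigenbasis of $\Gamma$. By (4), some coordinate $y=(y_1,\dots,y_n)$ of the states, with eigenvalue $\gamma$, has a spread $\Delta=y_{\max}-y_{\min}$ satisfying $\|\Delta\|_T^2\ge S/(2l\bar d)$.

*Step 1: ordered averages.* Let $\bar y_U$ be the mean of $y$ over a set $U$. For $2\le j\le n$ define

$$H_j=\max\{\bar y_U-\bar y_V:\ U,V\text{ disjoint and nonempty},\ |U|+|V|=j\}.$$

Put $R_j=\Delta-H_j$ and $R_{n+1}=\Delta$. Then $R_2=0$. Taking for $U$ one highest agent, and for $V$ a set containing a lowest agent, shows that $\Delta/n\le H_j\le\Delta$.

At each time sort the agents by $y$, breaking ties by label. The maximum is attained with $U$ a top segment and $V$ a bottom segment. Choose such a pair with $|U|$ least. Then

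$$R_j=\frac1{|U|}\sum_{i\in U}(y_{\max}-y_i)+\frac1{|V|}\sum_{i\in V}(y_i-y_{\min}).$$

Consequently $g=y_{\max}-\min_Uy$ and $h=\max_Vy-y_{\min}$ satisfy $g+h\le nR_j$.

A root lies outside at least one of $U,V$. Some agent $i$ of that set therefore listens to an agent $q$ outside it. Select the lexicographically first link leaving $U$ or $V$; this choice is measurable in time. Denote its weight by $a^{(j)}$ and put $\ell_j=|y_i-y_q|$. Then

$$R_{j+1}\le nR_j+\ell_j.\tag{7}$$

To see this, suppose by symmetry that $i\in U$. The highest agent outside $U$ has value at least $y_q\ge y_{\max}-g-\ell_j$. If $j<n$, adding it to $U$ gives $R_{j+1}\le g+\ell_j+h$. If $j=n$, it belongs to $V$, so $\Delta\le g+\ell_j+h$.

*Step 2: dissipation on the selected link.* For almost every $t$, the derivative of $H_j$ equals that of any maximizing difference $\bar y_U-\bar y_V$. For $i\in U$, each term $a_{iq}(y_q-y_i)$ is at most $A(y_{\max}-y_i)$, and the symmetric bound holds on $V$. The selected link contributes at most $-\gamma a^{(j)}\ell_j/n$. Thus

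$$\dot H_j\le D(w)+\gamma nAR_j-\frac\gamma n\,a^{(j)}\ell_j .$$

Multiply by $H_j$, use $\Delta/n\le H_j\le\Delta$, and integrate. With $X_j=\int_0^T\Delta R_j\,dt$, this gives

$$\int_0^T\Delta\,a^{(j)}\ell_j\,dt\le\frac{n^2}\gamma E+n^3AX_j.\tag{8}$$

*Step 3: weak and strong links.* Fix $\delta\in(0,1]$. Let $I$ be the set of times at which the selected link has accumulator at most $\delta S$. By (2), each link contributes at most $\delta S/\underline d$ to $\int_I\ell_j^2$. The Cauchy–Schwarz inequality and (4) give

$$\int_I\Delta\ell_j\,dt\le n^3\sqrt\delta\,S/\underline d .$$

Outside $I$ one has $a^{(j)}\ge\varphi(\delta S)$. Hence (7) and (8) yield

$$X_{j+1}\le nX_j+\frac{n^3}{\underline d}\sqrt\delta\,S+\frac{n^2E/\gamma+n^3AX_j}{\varphi(\delta S)}.$$

Put $\xi_j=(X_j+E/A)/S$ and $C=2n^3\max\{1,1/\underline d,1/\lambda_{\min}(\Gamma)\}$. Then

$$\xi_{j+1}\le C\Big(\sqrt\delta+\frac{\varphi(S)}{\varphi(\delta S)}\,\xi_j\Big),\qquad 2\le j\le n.\tag{9}$$

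*Step 4: iteration.* The choice of $y$ gives $\xi_{n+1}\ge c_0:=\min\{1,1/(2l\bar d)\}$. Set $\Lambda=(2C/c_0)^2$ and $r_j=\varphi(\delta_jS)/\varphi(S)$. The claim is that

$$\xi_{n+2-j}\ge2C\sqrt{\delta_j},\qquad 1\le j\le n.$$

It holds for $j=1$. If it holds for some $j<n$, then (9) with $\delta=\delta_j$ gives

$$\xi_{n+1-j}\ge r_j\sqrt{\delta_j}=\sqrt{\Lambda\delta_{j+1}}\ge2C\sqrt{\delta_{j+1}}.$$

Since $\xi_2=E/(AS)$, the case $j=n$ proves the second inequality in (6).

Finally, let $N=\lceil\log_2\Lambda\rceil\ge2$. Then $G_N(S)\le\delta_1S$. If $G_{jN}(S)\le\delta_jS$, then (3) gives

$$G_{(j+1)N}(S)\le(r_j/2)^N\delta_jS\le\delta_{j+1}S.$$

Thus $G_{nN}(S)\le\delta_nS\le\sqrt{\delta_n}\,S$. ∎

### 2.3 Stability analysis and accelerated convergence

The following device is a form of Pólya's peaks. For $\theta\ge1$, let $S$ minimize $\varphi(s)/s^\theta$ on an interval $(0,R]$. Then $\varphi(\delta S)\ge\delta^\theta\varphi(S)$ for $\delta\in(0,1]$. Hence $G_{k+1}/S\ge\frac12(G_k/S)^{1+\theta}$, and induction gives

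$$G_k(S)\ge2^{\,1-(1+\theta)^k}S.\tag{10}$$

**Proposition 2.3.** *If (iii) holds, then $\limsup_{S\to\infty}\varphi(S)G_k(S)/S=\infty$ for every $k$. If (iii) fails, then $\varphi(s)\ge s$ for all large $s$.*

*Proof.* Both claims are immediate if $\varphi(s)\ge s$ for all large $s$. Otherwise there are arbitrarily large $R$ with $\varphi(R)<R$. For $\theta=2$, the corresponding minimizers satisfy $\varphi(0)/S^2\le1/R$, so they tend to infinity. By (10), both $G_k(S)$ and $\varphi(S)G_k(S)/S$ tend to infinity along them. ∎

**Proposition 2.4.** *Assume (iii). Consider finitely many rooted networks (1)–(2) on a common interval $[0,t_*)$, and let $S$ be the largest accumulator among them. If every input satisfies*

$$\|D(w)\|_T^2\le c\,(1+S(T))\qquad\text{for all }T<t_*,$$

*then $S$ is bounded.*

*Proof.* Otherwise every large value $S$ is first reached at some time $T$, by one of the networks. For that network, (4) and the Cauchy–Schwarz inequality give $E(T)\le cS$. By (6), $\varphi(S)G_k(S)/S\le c$ for one fixed $k$ and all large $S$. This contradicts Proposition 2.3. ∎

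**Proposition 2.5.** *Assume (iii). Let $\sigma$ be rooted, let $w_i=F(x_i)$ with $F$ globally Lipschitz, and let $\rho\ge0$. If the accumulators obey $\dot s_{iq}=d_{iq}\sigma_{iq}e^{2\rho t}|e_{iq}|^2$, then the solution is global, the weights converge to finite limits, and $D(x(t))=o(e^{-\rho t})$.*

*Proof.* The variable $\tilde x=e^{\rho t}x$ satisfies (1)–(2) with an input obeying $D(\tilde w)\le(\rho+\operatorname{Lip}F)D(\tilde x)$. By (4) and Proposition 2.4, $S$ is bounded on the maximal interval of existence. The state equation then has linear growth, so the solution is global. The weights are monotone and bounded. By (4) and (1), each $\tilde x_i-\tilde x_q$ and its derivative belong to $L_2(0,\infty)$. ∎

The case $\rho=0$ proves (iii)⇒(i).

### 2.4 Necessity of the criterion

In the following construction, a group of agents is connected to the root through one of two chains. While one chain provides the connection, the other strengthens its links back to the group.

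**Proposition 2.6.** *Let $\varphi(s)\ge s$ for all large $s$, and let $M\ge1$. There is $n_0=n_0(\varphi,M)$ such that, for every $K\ge2$, some network of the kind in (ii), with $n_0+2K$ agents and states in $[0,1]$, has the following property:*

$$G_{K-1}\le M\text{ on }[0,T]\quad\Longrightarrow\quad D(x(t))>\tfrac12\text{ on }[0,T].$$

*Proof.* Put $m=1000$, and let $t_0\ge2m$ be a large integer depending only on $\varphi$ and $M$. Below, $o(1)$ tends to zero as $t_0\to\infty$, uniformly in $K$, in time, and in the position along a chain.

*The network.* There are $m$ targets, $m$ anchors, $m$ relays, and two chains, each with agents $c_1,\dots,c_K$. One anchor is the root and listens to nobody. The other anchors and the relays listen only to the root. Anchors and relays start at $1$ and stay there. Targets start at $0$, and chain agents start at $1/2$.

From time $t_0$ on, each chain repeats three phases.

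- **Charge**, for one time unit. Each chain agent listens to all targets and all anchors.
- **Reset**, for one time unit. Each chain agent listens to all targets.
- **Carry**, for two time units. Agent $c_k$ listens to all targets and to $c_{k-1}$, where $c_0$ is a relay. Each target listens to $c_K$. Successive carry phases use the relays in cyclic order.

One chain begins by charging and the other by carrying. Exactly one chain carries at each time, so the signal is rooted, with period $4m$.

On $[0,t_0)$ both chains charge, and the targets listen to the end of a path of $J$ extra agents attached to the root. These agents start at $0$. After $t_0$ the path keeps its own links, but nobody else listens to it. Thus $n_0=3m+J$.

All states remain in $[0,1]$ and $\dot s_{iq}\le1$, so the solution is global. By symmetry and uniqueness, the targets share one state $p$. For a given chain agent, the links to the targets share an accumulator $u$, and the links to the anchors share an accumulator $v$. Put $b=\varphi(u)$, and let $y$ be the state of this agent minus $p$.

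On $[0,t_0]$ all weights are at most $\varphi(t_0)$. Successive integration along the path gives

$$0\le p\le(t_0\varphi(t_0))^{J+1}/(J+1)!\,.$$

If $p$ vanished identically, each chain agent would stay at $1/2$, with $u=v=t/4$. By continuous dependence, $J$ can therefore be chosen independently of $K$ so that $p\le1/4$ on $[0,t_0]$ and $u(t_0)\ge t_0/5$.

*The bounds to be propagated.* Within a chain, write $y_k$ and $b_k$ for the variables of $c_k$. Put $y_0=1-p$, $y_{K+1}=0$ and $\ell_k=y_k-y_{k+1}$. For $1\le k\le K$, let $s_k$ and $a_k$ be the accumulator and weight of the link by which $c_{k+1}$, or a target if $k=K$, listens to $c_k$. Then $s_k(t_0)=0$. Let $a_0$ be the weight of the relay link in use. During a carry phase,

$$\dot y_k=-mb_ky_k+a_{k-1}\ell_{k-1}-\dot p,\qquad\dot p=a_Ky_K,\qquad\dot s_k=\ell_k^2.\tag{11}$$

For $t\ge t_0$ define

$$B(t)=\varphi(t/m),\qquad Y_k(t)=\max\Big\{1,\max_{S\le t/m}G_k(S)\Big\}.$$

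These functions are nondecreasing, and $Y_{k+1}\le Y_k\le Y_0=t/m$. Moreover,

$$0<s\le Y_k(t)\quad\Longrightarrow\quad\frac{\varphi(s)}{B(t)}\le\min\Big\{1,\frac{2Y_{k+1}(t)}s\Big\}.\tag{12}$$

This is clear for $s\le1$. Otherwise $s\le G_k(S)$ for some $S\le t/m$, and then $s\varphi(s)/B(t)\le2G_{k+1}(S)$ by (3).

Each link from $c_1$ to a relay is used for two time units in every $4m$. Its accumulator is thus at most $2+(t-t_0)/(2m)\le Y_0(t)$.

Let $t_0\le\tau\le T$, and suppose that on $[t_0,\tau]$, for both chains,

$$p\le\tfrac12,\qquad s_k\le Y_k\quad(1\le k\le K).\tag{13}$$

It will be shown that these inequalities are strict at $\tau$. By continuity they then hold strictly on $[t_0,T]$, which proves the proposition. Since $Y_{K-1}(T)\le M$, (13) gives $a_{K-1},a_K\le\varphi(M)$ and $|\dot p|\le\varphi(M)$.

*Step 1: the links to the targets stay strong.* During a charge phase, put $z=1-p-y\ge0$. Then

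$$\dot y=-mby+m\varphi(v)z-\dot p,\qquad\dot u+\dot v=y^2+z^2\ge\tfrac18 .$$

After $N$ complete charge phases since $t_0$, one has $u\ge t_0/20+N/200$. This follows by induction on $N$, with two cases for the next phase.

If $u\ge v$ at some time of that phase, then at that time

$$u\ge(u+v)/2\ge t_0/10+N/16,$$

which suffices. Otherwise $\dot y\ge mb(1/4-2y)$ throughout the phase, because $mb\ge4\varphi(M)$ for large $t_0$. Since $y\ge-1/2$ and $b\ge\varphi(t_0/5)$ is large, $y\ge1/10$ during the second half of the phase. Hence $u$ gains at least $1/200$.

As $N\ge(t-t_0)/4-1$, it follows that $u\ge t/m$. Therefore

$$mb\ge mB(t)\ge t.\tag{14}$$

*Step 2: the resets.* During a reset, $\dot y=-mby-\dot p$. At the start $t_r>t_0$ of a carry phase, (14) gives

$$|y(t_r)|\le e^{-(t_r-1)}+\frac{\varphi(M)}{t_r-1}.$$

For a carry phase starting at $t_0$, use $|y|\le1$. Summing over the carry phases gives

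$$\sum_r|y(t_r)|/t_r=o(1).\tag{15}$$

*Step 3: the links along the chain stay weak.* In the rest of the proof, time integrals run over the carry times of one chain up to $\tau$. Since $b_k$ is nondecreasing, (11) and (14) give

$$\frac d{dt}\frac{y_k^2}{mb_k}\le-y_k^2+\frac2{m^2}\Big(\frac{a_{k-1}}B\Big)^2\ell_{k-1}^2+\frac{2\varphi(M)^2}{t^2}.$$

The integral $\int(a_{k-1}/B)^2\ell_{k-1}^2\,dt$ involves one link if $k>1$, and $m$ links if $k=1$. By (12), each link contributes at most

$$\int_0^\infty\min\{1,2Y_k(\tau)/s\}^2\,ds=4Y_k(\tau).$$

Together with (15), this gives $\int y_k^2\le8Y_k(\tau)/m+o(1)$. Hence

$$s_k(\tau)\le2\int y_k^2+2\int y_{k+1}^2\le\frac{32}mY_k(\tau)+o(1)<Y_k(\tau).$$

*Step 4: the targets hardly move.* For $k=K$, the term $-\dot p=-a_Ky_K$ in (11) adds damping. Thus

$$\frac d{dt}\frac{|y_K|}{mb_K}\le-|y_K|+\frac{\varphi(M)|\ell_{K-1}|}t .$$

Since $\int\ell_{K-1}^2\le M$, the Cauchy–Schwarz inequality and (15) give

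$$\int|y_K|\le o(1)+\varphi(M)\sqrt{M/t_0}=o(1).$$

Adding the contributions of both chains yields $p(\tau)\le1/4+o(1)<1/2$. ∎

*Proof of Theorem 2.1.* Proposition 2.5 gives (iii)⇒(i), and (i)⇒(ii) is immediate. If (iii) fails, then $G_k\le M$ everywhere for some $k\ge1$ and $M\ge1$. By Proposition 2.3, Proposition 2.6 applies with $K=k+1$. It gives $D(x(t))>1/2$ for all $t$, so (ii) fails. ∎

### 2.5 Robustness analysis with respect to exogenous inputs

For the classical law, the error grows only as the cube root of the disturbance.

**Proposition 2.7.** *The law $\varphi(s)=a_0+s$ is universal. For every rooted signal, input and horizon,*

$$\|D(x)\|_T^2+S(T)\le c\Big(S(0)+D(x(0))+\|D(w)\|_T^{2/3}\Big),$$

*where $c$ depends only on $n,l,\Gamma,\underline d,\bar d$. The exponent $2/3$ cannot be lowered.*

*Proof.* Here $\varphi(\delta S)\ge\delta\varphi(S)$ for every $S$, so (10) holds with $\theta=1$ and gives (iii). In (5), $\delta_{j+1}\ge\delta_j^3/\Lambda$. Hence (6) gives

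$$S(T)^2\le\Lambda^{3^n}E(T)\qquad\text{whenever }S(T)\ge2S(0).\tag{16}$$

By (4), $E(T)\le D(x(0))^2+c\sqrt{S(T)}\,\|D(w)\|_T$. Solving for $S(T)$ and using (4) proves the bound.

For sharpness, let agent 1 listen to agent 2, with scalar states, $e_{12}(0)=1$, $w_2=0$ and $w_1=a_{12}$. Then $e_{12}\equiv1$, so $\|D(x)\|_T^2=T$, while $\|D(w)\|_T^2\sim d_{12}^2T^3/3$. ∎

Much stronger attenuation is compatible with universality, provided that the weights pause as they grow.

**Proposition 2.8.** *Let $\varphi_0$ be any law, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a universal law $\varphi\ge\varphi_0$ such that every rooted network satisfies*

$$\|D(x)\|_T^2\le c\,\big(1+\omega(\|D(w)\|_T)\big).$$

*The constant $c$ may depend on the network parameters and initial data, but not on $T$, $w$ or $\sigma$.*

*Proof.* Put $S_j=2^{j^2}$ for $j\ge1$. Choose increasing $h_j$ with $h_j\ge\varphi_0(S_{j+1})$ and $\omega(h_j)\ge S_{j+1}$. Let $\varphi=h_1$ on $[0,S_1]$, let $\varphi=h_j$ on $[2^{-j}S_j,S_j]$, and interpolate linearly. Then $\varphi\ge\varphi_0$. Also $G_k(S_j)=2^{-k}S_j$ for $j\ge k$, so (iii) holds.

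Suppose that $S_j\le S(T)<S_{j+1}$ with $j$ large. Applying (6) at the time when $S_j$ is reached gives

$$2^{-k}S_jh_j\le D(x(0))^2+c\sqrt{S_j}\,\|D(w)\|_T.$$

Beyond an index independent of $T$, $w$ and $\sigma$, this forces $\|D(w)\|_T\ge h_j$. Then $S(T)\le\omega(\|D(w)\|_T)$, and (4) completes the proof. ∎

## 3 Applications and Examples

### 3.1 Distributed primal-dual dynamics

Consider the minimization of $\sum_if_i(x_i)$ subject to $x_i=x_{i+1}$ for $i<n$. The constraints refer to labels and need not correspond to links. The primal-dual dynamics is

$$\dot x_i=-\nabla f_i(x_i)-\alpha_i+\alpha_{i-1}\quad(i\le n),\qquad\dot\alpha_i=x_i-x_{i+1}\quad(i<n),\tag{17}$$

with $\alpha_0=\alpha_n=0$. More generally, consider a reference dynamics $\dot z=\Phi(z)$ in which agent $j$ owns the block $z_j$ and knows only $\Phi_j$.

**Assumption 1.** The map $\Phi$ is globally Lipschitz, and there are $z^*$, $M$ and $\lambda>0$ such that all its trajectories satisfy $|z(t)-z^*|\le Me^{-\lambda t}|z(0)-z^*|$.

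Qu and Li [19, Theorems 1 and 2] establish this by a quadratic Lyapunov function. They assume a twice differentiable, strongly convex cost with Lipschitz gradient, and affine constraints of full row rank. Their results cover the ordinary dynamics for equality constraints, including (17), and an augmented dynamics for inequality constraints.

Agent $i$ keeps an estimate $z^i$ of $z$ and runs

$$\begin{aligned}\dot z^i_i&=\Phi_i(z^i),\\ \dot z^i_j&=-\sum_q\sigma_{iq}\varphi(s^j_{iq})(z^i_j-z^q_j),\qquad\dot s^j_{iq}=d_{iq}\sigma_{iq}e^{2\rho t}|z^i_j-z^q_j|^2\qquad(j\ne i).\end{aligned}\tag{18}$$

**Proposition 3.1.** *Let Assumption 1 hold, let $\varphi$ be universal, and let $0\le\rho<\lambda$. If the graph is strongly connected at each time, then the weights in (18) are bounded and $|z^i(t)-z^*|=o(e^{-\rho t})$ for every $i$.*

*Proof.* Take $z^*=0$, and let a tilde denote multiplication by $e^{\rho t}$. For fixed $j$, the vectors $\tilde z_j^1,\dots,\tilde z_j^n$ form a network (1)–(2) in which $j$ listens to nobody and is a root. Its inputs are bounded by $c\sum_i|\tilde z^i|$. Let $D_j$ be its disagreement, and let $S$ be the largest accumulator over all $j$.

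The vector $z=(z_1^1,\dots,z_n^n)$ satisfies $\dot z=\Phi(z)+\varepsilon$, with $|\tilde\varepsilon|\le c\sum_jD_j$. Choose $h>0$ with $Me^{-(\lambda-\rho)h}\le1/2$. For $t\in[kh,(k+1)h]$, comparison with the reference trajectory through $z(kh)$ and Grönwall's inequality give

$$|\tilde z(t)|\le Me^{-(\lambda-\rho)(t-kh)}|\tilde z(kh)|+c\int_{kh}^t|\tilde\varepsilon|.$$

At the endpoints this recursion contracts by $1/2$. Squaring, summing and using (4) give

$$\|\tilde z\|_T^2\le c(1+\|\tilde\varepsilon\|_T^2)\le c(1+S(T)).$$

Since $|\tilde z^i-\tilde z|\le\sum_jD_j$, the same bound holds for every $\tilde z^i$. Proposition 2.4 shows that $S$ is bounded. The solution is therefore global, and every $\tilde z^i$ and its derivative belong to $L_2(0,\infty)$. ∎

**Remark 2.** The scheme uses no balancing, out-degrees or eigenvector estimates. Its price is that agents transmit full estimates. Choosing $\rho>0$ also requires a lower bound on $\lambda$.

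**Remark 3.** Universality is necessary in Proposition 3.1, already for (17) with $\rho=0$. In the network of Proposition 2.6, give label 1 to the root and label 2 to a relay, and let the root listen to everyone. Start all estimates at $z^*$, except for one coordinate of block 1, whose errors are the initial states of that network minus $1$. Only $\Phi_1$ and $\Phi_2$ depend on block 1, and agents 1 and 2 keep exact estimates. The errors therefore follow the counterexample, and the targets' estimates do not approach $z^*$.

### 3.2 General linear agents

Let $\dot\chi_i=A\chi_i+Bu_i$, with $(A,B)$ stabilizable and $B$ of full column rank. Choose $P\succ0$ with $AP+PA^T\prec2BB^T$, and put $C=B^TP^{-1}$. The protocol of [5] is

$$u_i=-\sum_q\sigma_{iq}a_{iq}C(\chi_i-\chi_q),\qquad\dot a_{iq}=d_{iq}\sigma_{iq}|C(\chi_i-\chi_q)|^2.$$

It was designed for undirected graphs, but it needs no change on directed ones.

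**Proposition 3.2.** *For positive initial weights and every rooted signal, the weights are bounded and $D(\chi(t))\to0$.*

*Proof.* The outputs $x_i=C\chi_i$ satisfy (1)–(2) with the classical law, $\Gamma=CB\succ0$ and $w_i=CA\chi_i$. Put $\Pi=I-B\Gamma^{-1}C$ and $\eta_i=\Pi\chi_i\in\ker C$. Then

$$\chi_i=\eta_i+B\Gamma^{-1}x_i,\qquad\dot\eta_i=\Pi A\eta_i+\Pi AB\Gamma^{-1}x_i.$$

For nonzero $\eta\in\ker C$, one has $\eta^TP^{-1}\Pi A\eta=\eta^TP^{-1}A\eta<0$. Thus $\Pi A$ is Hurwitz on $\ker C$, and $\|D(\chi)\|_T^2\le c(1+\|D(x)\|_T^2)$. By (4) and Proposition 2.4 the weights are bounded. Convergence follows as in Proposition 2.5. ∎

### 3.3 Example 1: a speed limit for laws of regular growth

**Proposition 3.3.** *A law is universal if*

$$\liminf_{s\to\infty}\frac{\log\log\varphi(s)}{\log\log s}\le1.\tag{19}$$

*If $\psi(u)=\log\varphi(e^u)$ is eventually convex or eventually concave, then (19) is also necessary.*

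*Proof.* Assume (19), and fix $k\ge1$ and $0<\epsilon<1/k$. There are arbitrarily large $R$ with $\varphi(R)\le R^{\theta/2}$, where $\theta=2(\log R)^\epsilon$. A minimizer $S$ of $\varphi(s)/s^\theta$ on $(0,R]$ satisfies $S\ge\varphi(0)^{1/\theta}\sqrt R$. Since $(1+\theta)^k=o(\log R)$, (10) shows that $G_k$ is unbounded.

If (19) fails, then $\psi(u)\ge u^{1+2\epsilon}$ for some $\epsilon>0$ and all large $u$. Under the stated hypothesis $\psi$ is then eventually convex, and $\psi'(u)\ge u^\epsilon$ for almost all large $u$. Put $L=\frac12\log S$ and $g_k=\log(S/G_k(S))$. For large $S$,

$$g_1=\log2,\qquad g_{k+1}\ge\psi(2L)-\psi(2L-g_k)\ge L^\epsilon\min\{g_k,L\}.$$

Hence $g_{k+1}\ge\min\{L^{k\epsilon}\log2,\,L^{1+\epsilon}\}$. If $k\epsilon>1$, this exceeds $2L$ for large $S$. So $G_{k+1}$ is bounded. ∎

In particular, $\dot a=d\,a^\beta|e|^2$ is universal for every $\beta<1$, but not for $\beta=1$. A law equal to $\exp((\log s)^{1+\epsilon})$ for large $s$ is not universal for any $\epsilon>0$.

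### 3.4 Example 2: the worst-case time of the classical law

Take $\varphi(s)=1+s$, scalar integrators, unit gains and $s(0)=0$. Let $T_n$ be the supremum, over rooted signals and $x(0)\in[0,1]^n$, of the first time at which $D(x)\le1/2$.

**Proposition 3.4.** $\;2^{2^{n/2-O(1)}}\le T_n\le2^{O(3^n\log n)}$.

*Proof.* If $D(x)>1/2$ on $[0,T)$, then (4) and (16) give $T/4\le n^3S(T)\le n^3(64n^6)^{3^n}$.

For the lower bound, $G_k\ge1$ implies $G_{k+1}\le G_k^2/S$. Since $G_1=S/2$, induction gives $G_k(S)\le\max\{1,2^{-2^{k-1}}S\}$. Apply Proposition 2.6 with $M=1$ and $T=2^{2^{K-2}}$. Here $n_0$ is an absolute constant, and one more agent attached to the root adjusts the parity of $n$. ∎

**Remark 4.** With all weights frozen at $1$, the same networks halve their disagreement in a time independent of $K$. Indeed, each agent listens to boundedly many others, and in every period it is reached from the root along a time-ordered path of bounded length. The delay is thus caused by the adaptation itself.

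### 3.5 Example 3: adaptation driven by the error derivative

The law of [1], with unit gains and updates on active links, is

$$\dot a_{iq}=\sigma_{iq}\big(|e_{iq}|^2+|\dot e_{iq}|^2\big).\tag{20}$$

It was proposed for fixed undirected graphs and is not of the form (2). It nevertheless fails on directed networks by the same mechanism.

**Proposition 3.5.** *Under (20), there is a network of five scalar integrators, with positive initial weights and a rooted signal of period 4, for which $D(x)\ge3/4$ throughout the interval of existence.*

*Proof.* Take a root and a relay listening to it, both at $1$. Take also a target with state $p$ and two gates, all starting at $0$. Each gate listens to the root for one time unit, and then to the target for one unit (reset). It then listens to the target and the relay for two units, while the target listens to it (carry). The two schedules are offset by two units, and one starts with a carry phase.

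For one gate, let $y$ be its state minus $p$. Let $h$, $b$ and $a$ be the weights of its links to the root, the target and the relay. Let $g$ be the weight of the target's link to it. Start with $h=b=2\beta_0$ and $a=g=1$, where $\beta_0$ is large, and put $\beta(t)=\beta_0e^{t/100}$. Suppose that, up to the present time,

$$p\le\tfrac14,\qquad g\le2,\qquad a\le\beta^{1/4},\qquad|y|\le\beta^{-1/2}\text{ for the carrying gate}.\tag{21}$$

Then $|\dot p|\le2\beta^{-1/2}$. The implied constants below are absolute.

*Reset.* The preceding phase leaves $y\ge5/8$, and now $\dot y=-by-\dot p$. While $y\ge1/4$, one has $\dot y\le-b/8$ and $\dot b\ge b|\dot y|/8$. Thus each reset raises $\log b$ by at least $3/64$, which gives $b\ge\beta$.

During the second half of the reset, $|y|\le1/4$. There $Q=by^2$ satisfies

$$\dot Q=2by\dot y+(y^2+\dot y^2)y^2\le-bQ+3\dot p^2.$$

If $b_1$ is the value of $b$ at the midpoint, the reset ends with $Q\le b_1e^{-b_1/2}+O(\beta^{-2})=O(\beta^{-2})$. The initial carry phase starts with $Q=0$.

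*Carry.* Here $\dot y=-\kappa y+f$, with $\kappa=a+b+g$ and $f=a(1-p)$. Hence $|y|=O(\beta^{-3/4})$. By (20), $|\dot\kappa|+|\dot f|=O(1+\dot y^2)$. The function $W=\kappa y^2/2-fy$ therefore satisfies

$$\dot W=-\dot y^2+\tfrac12\dot\kappa y^2-\dot fy\le-\tfrac12\dot y^2+O(\beta^{-3/4}).$$

It is $O(\beta^{-1/2})$ at the start of the phase, and at least $-O(\beta^{-1/2})$ throughout. So $\int\dot y^2=O(\beta^{-1/2})$ over the phase.

Summing over the phases gives

$$p=O(\beta_0^{-1/2}),\qquad g=1+O(\beta_0^{-1/2}),\qquad a\le1+t+O(\beta_0^{-1/2}).$$

For large $\beta_0$, all bounds in (21) are thus strict, including at the start of each carry phase. They persist by continuity. ∎

## 4 Conclusions

The adaptive laws that are monotone functions of the accumulated squared error have been classified. Such a law synchronizes every rooted switching network exactly when all the functions in (3) are unbounded. The classical law qualifies, and this yields convergent primal-dual dynamics and linear consensus protocols without symmetric links.

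The conflict between speed and robustness raised in [1] takes a precise form when links can fail in one direction. Laws of regular growth lose convergence beyond $\exp((\log s)^{1+o(1)})$. Suitable laws with plateaus can grow at any speed and keep it.

The counterexamples use switching. It remains open whether the multiplicative law and the law (20) succeed on every fixed rooted graph, and whether the worst-case time of the classical law is only singly exponential there.
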